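# Forget-Only Unlearning of Unverified Requests Needs Record-Level Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A forget-only unlearner sees a trained model and a deletion request, and nothing else. Existing bounds assume that the request names a training record, although the unlearner has no dataset against which to check. Under this promise, a sum can be unlearned exactly without remembering any individual. We drop the promise and require requests for absent records to be harmless. For exact unlearning, this amounts to tolerating a repeated request.

We determine what an arbitrary randomized learner must then memorize. If a $b$-bit model trained on at most $n$ records can be unlearned exactly, it determines a list of $O(nb)$ candidate records, though not necessarily efficiently. On high-entropy i.i.d. data, the probability that a training record is listed equals its total variation influence on the model, up to a negligible error. Under approximate unlearning, the list becomes a membership test.

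When the unlearning error and the probability of each record are polynomially small in $n$ and $b$, the expected number of identified records is at least a constant times a local Fano lower bound on sample complexity. For $d$-dimensional means with error $\gamma$, this is $\Omega(d/\gamma^2)$ records, which is matched by keeping a subsample and retraining. For one batch of $m\gtrsim\gamma n$ requests on high-entropy data, a small constant Rényi guarantee already forces mutual information $\Omega(d\gamma^{-2}\log(1+m/n))$.

## 1. Introduction

Data is removed from trained models for legal reasons, or because it turns out to be poisoned or improperly obtained. Machine *unlearning* asks that the result match retraining without that data (Cao & Yang, 2015). In the *forget-only* setting, the unlearner has the model $M=\mathcal A(S)$ and a request $U$, but not the dataset $S$. Radić et al. (2026) showed that this can force $M$ to carry much more information about $S$ than learning does. Their bounds concern the retraining targets of a given learner, and they leave open which form the information must take.

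Their definition promises that $U\subseteq S$. This promise is powerful. With it, a sum of features can be unlearned by subtraction, even after enough noise has been added to make it differentially private. But an operator who has discarded the data cannot look up a request in it, and invalid requests matter in practice. They can destroy a model's accuracy (Huang et al., 2024), and forget sets for language models can include material that the model never learned (Kim et al., 2026).

We therefore study *unverified* requests. The target is still $\mathcal A(S\setminus U)$, but $U$ need not lie in $S$. This requirement already follows from asking that a valid request do no harm when it is sent twice (Lemma 2.2). Our first question is: *What form must memorization take when requests are not verified?*

For a deterministic scheme, there is a simple answer: submit each possible record, and see whether the model changes. Randomness defeats this argument, since a randomized unlearner may change the model on every request while preserving its law. One might hope that noise lets a model learn a little from every record while identifying none. We show that, for models of bounded size and accurate unlearning, it does not.

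**Theorem 1.1 (Informal: influence equals identification).** *Suppose that $b$-bit models, trained on at most $n$ records, can be exactly unlearned for one unverified request. Then each model $M$ determines a list $L(M)$ of $O(nb)$ records such that, on average over high-entropy i.i.d. data and $z\in S$,*

$$\mathbb P\big(z\in L(M)\big)\approx \mathrm{TV}\big(\mathcal A(S),\mathcal A(S\setminus z)\big).$$

*With unlearning error $\delta$, a membership test attains this true positive rate up to $\eta+\delta$. Its false positive rate is $\mathrm{poly}(b/\eta)\cdot\delta$, plus a term that vanishes with the entropy of the data.*

The list depends on no other training record. This leads to our second question: *How many records must be memorized?*

**Theorem 1.2 (Informal: enough records to retrain).** *Let $n^\star$ be a Fano lower bound on the sample complexity of a task, obtained from perturbations of relative size $\rho$ of a high-entropy distribution. Consider any learner that solves the task.*

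1. *If its $b$-bit model can be unlearned for one unverified request with error at most $1/\mathrm{poly}(n,b)$, then the model identifies $\Omega(n^\star)$ training records in expectation.*
2. *If it supports one batch of $m\gtrsim\rho n$ unverified requests with small constant error, then $I(M;S)\gtrsim n^\star\log(1+m/n)$.*

Both bounds apply even to estimating a mean. At the optimal statistical rate, an exact scheme must store a constant fraction of its high-entropy training set, whereas under the promise the sum suffices. In this sense, forget-only unlearning of unverified requests moves the retained data into the model.

## 2. Preliminaries

The data space $\mathcal X$ is finite. A dataset is a multiset of at most $n$ records, and sums and counts over a dataset respect multiplicity. The dataset $S\setminus z$ has one copy of $z$ removed, and equals $S$ if $z\notin S$. For a distribution $D$, let $\kappa(D)=\max_z D(z)$. Logarithms are natural.

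The learner $\mathcal A$ and the unlearner $\bar{\mathcal A}$ may both be randomized. A model $w\in\mathcal W$ includes everything kept after training, including random seeds and any index of the data. Except for batch schemes, defined below, we assume $|\mathcal W|,|\mathcal X|\le 2^b$ with $b\ge1$. Write $A_S$ for the law of $\mathcal A(S)$, and $K_z(w,w')=\mathbb P(\bar{\mathcal A}(w,z)=w')$.

**Definition 2.1.** The pair $(\mathcal A,\bar{\mathcal A})$ is a *$\delta$-unverified scheme* if, for every dataset $S$ and every $z\in\mathcal X$,

$$\mathrm{TV}(A_SK_z,\;A_{S\setminus z})\le\delta .$$

It is *exact* if $\delta=0$. The *influence* of $z\in S$ is $\mathrm{Inf}(S,z)=\mathrm{TV}(A_S,A_{S\setminus z})$.

Suppose that the $(\alpha,\varepsilon)$-Rényi guarantee of Radić et al. (2026) holds for these requests, and that the empty request changes a model with probability at most $\eta_0$. Then Pinsker's inequality gives Definition 2.1 with $\delta=\sqrt{\varepsilon/2}+\eta_0$. When $D$ is clear, we write

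$$\bar\delta:=\delta+n\kappa(D).$$

**Lemma 2.2 (Repeated requests).** *Suppose that $A_SK_z$ and $A_SK_zK_z$ are both within $\delta$ of $A_{S\setminus z}$ whenever $|S|\le n+1$ and $z$ occurs once in $S$. Then the scheme is $2\delta$-unverified on absent records: $\mathrm{TV}(A_SK_z,A_S)\le2\delta$ for $|S|\le n$ and $z\notin S$.*

*Proof.* Both $A_SK_z$ and $A_S$ are within $\delta$ of $A_{S\cup\{z\}}K_zK_z$. □

We also use a one-shot definition, which constrains only the released output. Here the model space is arbitrary, and the model may contain auxiliary state that is never unlearned.

**Definition 2.3.** The pair is an *$(m,\delta)$-batch scheme* if, for every dataset $S$ and every multiset $U$ of at most $m$ points of $\mathcal X$,

$$\mathrm{TV}\big(\bar{\mathcal A}(\mathcal A(S),U),\;\bar{\mathcal A}(\mathcal A(S\setminus U),\emptyset)\big)\le\delta .$$

An $(\alpha,\varepsilon)$-Rényi guarantee for these requests gives $\delta=\sqrt{\varepsilon/2}$. Processing requests one at a time turns a $\delta$-unverified scheme into an $(m,m\delta)$-batch scheme.

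## 3. The Form of Memorization

In this section, we show that a record influences the model only by being identifiable from it. A *decoder* maps each model to a subset of $\mathcal X$. We begin with exact schemes, where one decoder works for all datasets.

**Theorem 3.1.** *Every exact unverified scheme has a decoder $L$, with $|L(w)|\le n(2b+1)$ for all $w$, that satisfies the following. Fix any dataset $S$, let $M=\mathcal A(S)$, and put $\beta(S,z)=\mathbb P\big(z\in L(\mathcal A(S\setminus z))\big)$.*

*(a) For every $z\in S$,*

$$\big|\mathbb P(z\in L(M))-\mathrm{Inf}(S,z)\big|\le\beta(S,z).$$

*(b) If $C$ consists of the records of $S$ that lie in $L(M)$, then*

$$\mathbb E\left(1-\frac{A_C(M)}{A_S(M)}\right)_+\le\sum_{z\in S}\beta(S,z).$$

*For $S=(z_1,\dots,z_n)\sim D^n$, the error satisfies $\mathbb E\,\beta(S,z_i)\le n(2b+1)\kappa(D)$.*

The error is exponentially small in the min-entropy of a record. Part (a) says that all of a record's influence comes from the event that it appears, in full, on a short list. Part (b) says that the unlisted records contribute nothing even jointly: training on the listed records alone is essentially at least as likely to produce the same model. Full proofs for this section are in Section B.

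*Proof sketch.* Describe a model by its likelihood vector $(A_S(w))_S$, up to scale. The kernel $K_z$ preserves $A_S$ whenever $z\notin S$, which forces it to preserve the corresponding coordinates of this vector. Hence $K_z$ moves only between models that differ "in direction $z$". A halving argument assigns $O(nb)$ directions to each model so that every such move starts or ends at a model that lists $z$. The probability of a move bounds the influence. □

Exactness is not essential, although the proof for approximate schemes is different.

**Theorem 3.2.** *Consider a $\delta$-unverified scheme. Let $(S,z)$ be any random pair with $z\in S$, let $M=\mathcal A(S)$, and let $z'\sim D$ be independent. For every $\eta\in(0,1)$, there is a randomized decoder $L$, depending on the law of $(S,z)$, such that*

$$\mathbb P(z\in L(M))\ge\mathbb E\,\mathrm{Inf}(S,z)-\eta-\delta,\qquad 
\mathbb P(z'\in L(M))\le\frac{6144\,b^3\,\bar\delta}{\eta^4}.$$

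*Proof sketch.* The decoder submits a point and lists it if the posterior over datasets moves noticeably. A fresh request loses almost no information, so it rarely moves the posterior. Conversely, we randomly partition the models into cells with similar posteriors. The cell is an almost sufficient statistic, so deleting an influential record must change it. Small moves rarely cross a cell boundary, so such deletions must make large moves. □

The dependence on the model size and on $\delta$ cannot be removed.

**Example 3.3.** *(a) If $|\mathcal X|\ge nb$, there is an exact scheme with $b$-bit models for which every decoder satisfying Theorem 3.1(a) has a list of size at least $nb/6$.*

*(b) Let $D$ be uniform on $\{0,1\}^h$ and $j\le h$. Storing a random $j$-bit hash of each record gives a scheme with $\delta=n2^{-j}$. On $S\sim D^n$, every decoder has false positive rate at least $\delta/n$ times its true positive rate.*

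The decoders above are information-theoretic. This is unavoidable for lists if injective one-way functions exist, since a scheme can store the images of its records. Membership can still be tested efficiently for any record that affects an observable quantity, such as a prediction.

**Proposition 3.4.** *Consider an $(m,\delta)$-batch scheme with $m\ge2$. Let $g$ be a $[0,1]$-valued function of the output, and put $F(S)=\mathbb E\,g(\bar{\mathcal A}(\mathcal A(S),\emptyset))$. Suppose $8(\delta+mn\kappa(D))\le\iota\le1$. There is a test that receives $M=\mathcal A(S)$ and a point, draws $m-1$ samples from $D$, and makes $O(\iota^{-2}\log m)$ calls to $\bar{\mathcal A}$ and $g$. For every $S$, it accepts*

- *a fresh point from $D$ with probability at most $17/(m\iota^2)$;*
- *each $z\in S$ with $|F(S)-F(S\setminus z)|\ge\iota$ with probability at least $\iota/8$.*

## 4. The Amount of Memorization

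We next ask how many records an accurate model must identify. We describe the task in the form used for local minimax lower bounds.

**Definition 4.1.** Let $0<\rho\le1$ and $v\ge\log2$. A *$(\rho,v)$-task centered at $D$* consists of a finite family of distributions $D_\theta=(1+f_\theta)D$ with $|f_\theta|\le\rho$, and sets $G_\theta$ of acceptable outputs. No output may be acceptable for more than an $e^{-v}$ fraction of the parameters $\theta$. An algorithm *solves* the task if, for every $\theta$ and every integer $k\in[n/4,n]$, its output on a sample from $D_\theta^k$ lies in $G_\theta$ with probability at least $0.9$.

Fano's inequality shows that such a task needs $\Omega(v/\rho^2)$ samples. Our main result is that the model must identify this many.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ for which the following holds. Suppose that the learner of a $\delta$-unverified scheme solves a $(\rho,v)$-task centered at $D$, that $n\ge40$, and that $\bar\delta\le c_0n^{-6}b^{-3}$. Then, for $S\sim D^n$,*

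$$\mathbb E\sum_{z\in S}\mathrm{Inf}(S,z)\ge\frac{v}{7\rho^2}.$$

*Consequently, some decoder lists at least $v/(8\rho^2)$ training records in expectation, and lists a fresh point from $D$ with probability $O(b^3n^4\bar\delta)$. If $\delta=0$, the decoder of Theorem 3.1 does so.*

*Proof sketch.* Thin $S$ into a sample from $D_\theta$, using one slightly biased coin per record. We simulate the resulting deletions on the cells from the proof of Theorem 3.2. Before reading a coin, the simulator tries the deletion, and it skips the coin if the cell would not change. Influence can only decrease under deletion, up to the unlearning error, so the number of coins read is essentially at most the total influence on $S$. Each coin reveals at most $\rho^2$ nats about $\theta$, yet the simulator solves the task. □

For batch schemes with constant error, we measure memorization by mutual information. Call $\tau(z)$ the *type* of $z$ if every $f_\theta$ is a function of $\tau$. The rest of a record is irrelevant to the task.

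**Theorem 4.3.** *Let $m,n\ge40$ and $m\ge4\rho n$. Consider a $(\rho,v)$-task centered at $D$ in which each record has probability at most $1/(200n(m+n))$ conditional on its type. Suppose that $T\mapsto\bar{\mathcal A}(\mathcal A(T),\emptyset)$ solves the task for some $(m,1/20)$-batch scheme. Then, for $S=(z_1,\dots,z_n)\sim D^n$ and $M=\mathcal A(S)$,*

$$I(M;S)\ \ge\ I\big(M;S\mid\tau(z_1),\dots,\tau(z_n)\big)\ \ge\ \frac{v}{144\rho^2}\log\left(1+\frac mn\right).$$

*Proof sketch.* Hide each record among decoys of the same type, and request half of its group. We bias whether the true record is requested, while keeping the law of the request independent of $\theta$. The unlearner can then learn $\theta$ only by knowing which points are real. A strong data processing inequality bounds how much it learns per memorized bit. □

The bound counts only task-irrelevant information, and it applies to Rényi unlearning with $\varepsilon\le1/200$. Full proofs are in Section C. We now give three applications, with details in Section D. In each, accuracy is required with probability $0.9$ at sample sizes from $n/4$ to $n$, and $m,n\ge40$.

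**Mean estimation.** Let $\mathcal X=\{\pm1\}^d$ with $d\ge2$. Estimating the mean with Euclidean error $\gamma\le1/3$ solves a $(3\gamma,\Omega(d))$-task centered at the uniform distribution. If $2^d\ge n^7b^3/c_0$, every exact unverified scheme therefore lists

$$\Omega(d/\gamma^2)$$

of its training records in expectation. For $n\gtrsim d/\gamma^2$, keeping a subsample attains this order. At the optimal rate $\gamma\asymp\sqrt{d/n}$, it is a constant fraction of the dataset. Under the promise $U\subseteq S$, the count and sum suffice and take $O(d\log n)$ bits. Theorem 4.3 gives $I(M;S)=\Omega(d\gamma^{-2}\log(1+m/n))$ when $m\ge12\gamma n$ and $2^{d/2}\ge200n(m+n)$.

**Agnostic classification.** Suppose that a class realizes all $2^d$ ways of assigning one label to each of $d$ disjoint sets of $2^h$ points. Examples are halfspaces on $\{0,1\}^{d+h}$, and any class of VC dimension $d$ whose records carry $h$ irrelevant bits. Achieving excess risk $\gamma\le1/8$ solves an $(8\gamma,\Omega(d))$-task in which each record has probability $2^{-h}$ given its type. When their conditions on $h$, $\delta$ and $m$ hold, both theorems apply with $v/\rho^2=\Omega(d/\gamma^2)$, including to improper learners.

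**A scalar mean.** Consider estimating the mean of the first bit of a record with error $\gamma\le1/3$, where $n\gtrsim\gamma^{-2}$ and there are at least $\log_2(200n(m+n))$ other bits. For $m\ge12\gamma n$ and uniform data, the least memorization $I^\star$ of an accurate $(m,1/20)$-batch scheme satisfies

$$\gamma^{-2}\log(1+m/n)\ \lesssim\ I^\star\ \lesssim\ \gamma^{-2}\log(1+m/n)+\log n .$$

For $m\le\gamma n/1000$, one can ignore the request and add noise, giving $I^\star=O(\log n)$. Thus Theorem 4.3 has the right dependence on $m$ and the right threshold, up to constants and the additive logarithm.

## 5. Related Work and Discussion

The closest work is Radić et al. (2026), who bound $I(M;S)$ by the entropy of a learner's retraining targets. Ghazi et al. (2023) and Cherapanamjeri et al. (2025) bound the storage needed for unlearning in empirical risk minimization and realizability testing. These works assume valid requests. Our requirement is stronger. In return, the bounds hold for every statistically accurate learner and identify what is stored. Brown et al. (2021) and Feldman et al. (2025) construct tasks for which learning itself requires memorization. Our bounds also apply to tasks, such as a scalar mean, that need almost none.

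Huang et al. (2024) demonstrate attacks through invalid requests. Kaplan et al. (2026) allow ineffective deletions, and ask for privacy of the released outputs rather than of the stored state. Chen et al. (2021) and Cohen et al. (2026) extract information from releases made after valid deletions. Ullah et al. (2021) use total variation stability to limit recomputation when the data is retained. Theorem 3.1 gives the same quantity a different meaning when it is not. The classical membership bounds of Carter et al. (1978) assume that a structure answers membership queries, whereas we derive such a test from unlearning.

Several tools are borrowed. The first step of Theorem 3.1 is the classical case of the decomposition of Koashi & Imoto (2002). Its halving step resembles the logarithmic bound on recursive teaching dimension (Doliwa et al., 2014). The random partition is due to Călinescu et al. (2005). Theorem 4.3 combines an index construction, as in Raz & McKenzie (1999), with tensorization arguments from distributed inference (Ahlswede & Csiszár, 1986; Hadar et al., 2019). The score in Proposition 3.4 is a Banzhaf value, used for data valuation by Wang & Jia (2023).

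Our conclusions fail when requests are promised to be valid, as the sum shows. They do apply to a model together with any state used to check requests, if the combination meets our definitions. Certificates held by users lie outside the forget-only setting. We have not optimized the polynomial in Theorem 4.2, and the largest error at which records must remain individually identifiable is open.

## Impact Statement

These results indicate that a model built to handle arbitrary deletion requests accurately may need the same protection as its training data. The membership tests could be used to audit such a model or to attack it.

## References

Ahlswede, R. and Csiszár, I. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 1986.

Brown, G., Bun, M., Feldman, V., Smith, A., and Talwar, K. When is memorization of irrelevant training data necessary for high-accuracy learning? In *STOC*, 2021.

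Călinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 2005.

Cao, Y. and Yang, J. Towards making systems forget with machine unlearning. In *IEEE Symposium on Security and Privacy*, 2015.

Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. Exact and approximate membership testers. In *STOC*, 1978.

Chen, M., Zhang, Z., Wang, T., Backes, M., Humbert, M., and Zhang, Y. When machine unlearning jeopardizes privacy. In *CCS*, 2021.

Cherapanamjeri, Y., Garg, S., Rajaraman, N., Sekhari, A., and Shetty, A. The space complexity of learning-unlearning algorithms. In *COLT*, 2025.

Cohen, A., Kohen, R., Nissim, K., and Stemmer, U. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

Doliwa, T., Fan, G., Simon, H. U., and Zilles, S. Recursive teaching dimension, VC-dimension and sample compression. *JMLR*, 2014.

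Duffield, N., Lund, C., and Thorup, M. Learn more, sample less: Control of volume and variance in network measurement. *IEEE Transactions on Information Theory*, 2005.

Feldman, V., Kornowski, G., and Lyu, X. Trade-offs in data memorization via strong data processing inequalities. In *COLT*, 2025.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sekhari, A., and Zhang, C. Ticketed learning-unlearning schemes. In *COLT*, 2023.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. In *STOC*, 2019.

Huang, Y. et al. Unlearn and burn: Adversarial machine unlearning requests destroy model accuracy. arXiv:2410.09591, 2024.

Kaplan, H., Kohen, R., Mansour, Y., Nissim, K., and Stemmer, U. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

Kim, M., Lee, G., Jeong, S., and Lee, W. Confess what you know: Forget-set misalignment with model knowledge in LLM unlearning. arXiv:2609.00605, 2026.

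Koashi, M. and Imoto, N. Operations that do not disturb partially known quantum states. *Physical Review A*, 2002.

Radić, L., Singhal, V., and Sanyal, A. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

Raz, R. and McKenzie, P. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.

Ullah, E., Mai, T., Rao, A., Rossi, R., and Arora, R. Machine unlearning via algorithmic stability. In *COLT*, 2021.

Wang, J. T. and Jia, R. Data Banzhaf: A robust data valuation framework for machine learning. In *AISTATS*, 2023.

## A. Additional Technical Details

Fix a prior $\mu$ on datasets and put $P(w)=\sum_S\mu(S)A_S(w)$. Let $\Pi_w$ be the posterior of $S$ given the model $w$, with $\Pi_w=\mu$ if $P(w)=0$. Define the pseudometric $d_\mu(w,w')=\mathrm{TV}(\Pi_w,\Pi_{w'})$.

**Lemma A.1 (Fresh requests).** *Consider a $\delta$-unverified scheme. Let $S\sim\mu$, $M=\mathcal A(S)$, and $M'=\bar{\mathcal A}(M,z')$ for an independent $z'\sim D$. Then $\mathbb E\,d_\mu(M,M')^2\le3b\bar\delta$.*

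*Proof.* Assume $\bar\delta\le1$, since otherwise there is nothing to prove. Put $\ell_w=\Pi_w/\mu$ on the support of $\mu$, and define

$$s(w,S)=\log(1+\ell_w(S))+\mathbb E_{S'\sim\mu}\log(1+\ell_w(S'))\ \ge0 .$$

By direct calculation and Pinsker's inequality,

$$\mathbb E_{S\sim\Pi_w}[s(w,S)-s(w',S)]=2\,\mathrm{KL}\!\left(\tfrac{\Pi_w+\mu}2\,\Big\|\,\tfrac{\Pi_{w'}+\mu}2\right)\ge d_\mu(w,w')^2 .$$

Since $S\to M\to M'$ is a Markov chain,

$$\mathbb E\,d_\mu(M,M')^2\le\mathbb E\,s(M,S)-\mathbb E\,s(M',S).\tag{1}$$

The point $z'$ lies in $S$ with probability at most $n\kappa(D)$. Hence the laws $p$ of $(M,S)$ and $p'$ of $(M',S)$ are within $\bar\delta$. Let $q(w)=\sum_S(p(w,S)-p'(w,S))_+$. Then $q(w)\le P(w)$ and $t:=\sum_wq(w)\le\bar\delta$.

Since $\ell_w\le1/P(w)$ and $\mathbb E_\mu\ell_w=1$, we have $s(w,S)\le\log(4/P(w))$. The right side of (1) is therefore at most

$$\sum_wq(w)\log\frac4{q(w)}\le t\log\frac{4\cdot2^b}{t}\le\bar\delta\log\frac{4\cdot2^b}{\bar\delta}\le3b\bar\delta .$$

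The last step uses $\bar\delta\ge\kappa(D)\ge2^{-b}$. □

Given a partition of $\mathcal W$, let $c(w)$ be the cell of $w$. To *resample* from a cell is to draw from $P$ conditioned on that cell, or to return a fixed element of it if it has mass zero. Let $e(S)$ be the total variation distance between $A_S$ and the law of a model resampled from $c(\mathcal A(S))$.

**Lemma A.2 (Random partition).** *For every $\eta>0$, there is a random partition such that*

*(i) $\mathbb P(c(w)\ne c(w'))\le4b\,d_\mu(w,w')/\eta$ for all $w,w'$;*

*(ii) $\mathbb E_{S\sim\mu}\,e(S)\le\eta$ for every realization.*

*Proof.* Draw $R$ uniformly from $[0,\eta/2]$ and, independently, a uniform ordering of $\mathcal W$. Assign each model to the first model within distance $R$ of it. The resulting cells have diameter at most $\eta$.

For (i), sort the models $u_1,u_2,\dots$ by distance to $\{w,w'\}$. The pair is separated only if the first model in the random order that lies within $R$ of the pair lies within $R$ of exactly one of them. For this model to be $u_j$, the radius must lie between $d_\mu(u_j,w)$ and $d_\mu(u_j,w')$, and $u_j$ must precede $u_1,\dots,u_{j-1}$. This has probability at most $2d_\mu(w,w')/(\eta j)$. Now use $\sum_{j\le2^b}1/j\le2b$.

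For (ii), let $S\sim\mu$, $M=\mathcal A(S)$, and resample $W$ from $c(M)$. Then $W$ has law $P$. Given $W=w$, the law of $S$ is an average of posteriors in the cell of $w$, so it is within $\eta$ of $\Pi_w$. Thus $(S,W)$ and $(S,M)$ are within $\eta$ in total variation, and this distance equals $\mathbb E_\mu e(S)$. □

**Lemma A.3 (Fano).** *In a $(\rho,v)$-task, let $\theta$ be uniform and let an observation have law $P_\theta$. Suppose that a possibly randomized function of the observation lies in $G_\theta$ with probability at least $3/4$. Then $\mathbb E_\theta\mathrm{KL}(P_\theta\|Q)\ge v/6$ for every $Q$ not depending on $\theta$.*

*Proof.* Under $Q$, the success probability is at most $e^{-v}\le1/2$. By data processing, the divergence is at least $\varphi(v)=\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(e^{-v}))$. We have $\varphi(\log2)>0.13>(\log2)/6$, and $\varphi'(v)\ge1/2$ for $v\ge\log2$. □

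## B. Deferred Proofs from Section 3

*Proof of Theorem 3.1.* Discard the models that are never output, and give them empty lists. Merge models whose likelihood vectors $(A_S(w))_S$ are proportional. The conditional law of a model given its merged class does not depend on $S$. The merged scheme can therefore draw a model from that law and apply $K_z$, and it remains exact. Influences and likelihood ratios are unchanged. We may thus assume that the likelihood vectors are nonzero and pairwise non-proportional.

Say that $w$ *certifies* $z$ if $A_S(w)=0$ for all $S\not\ni z$. A model certifies at most $n$ points, since any dataset that can produce it contains all of them. Write $w\sim_zw'$ if neither model certifies $z$ and the restrictions of their likelihood vectors to $\{S:z\notin S\}$ are proportional.

*Step 1: if $w$ does not certify $z$ and $K_z(w,w')>0$, then $w\sim_zw'$.* Let $\pi=\sum_{S\not\ni z}A_S$. Exactness gives $\pi K_z=\pi$, so $w$ and $w'$ both lie in the support of $\pi$. For $S\not\ni z$, put $r_S=A_S/\pi$ on this support. Using $\pi K_z=\pi$ and $A_SK_z=A_S$,

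$$\sum_{u,u'}\pi(u)K_z(u,u')\big(r_S(u)-r_S(u')\big)^2=2\sum_u\pi(u)r_S(u)^2-2\sum_{u'}A_S(u')r_S(u')=0 .$$

Hence $r_S(w)=r_S(w')$ for all $S\not\ni z$, as required.

*Step 2: every nonempty $\mathcal G\subseteq\mathcal W$ contains a model $w$ with a set $Z_w$ of at most $2nb$ points such that, for $z\notin Z_w$, no other $w'\in\mathcal G$ satisfies $w'\sim_zw$.* Start with the family $\mathcal G$. While the current family has two models, choose datasets $B,B'$ on which their likelihood vectors have a nonzero $2\times2$ minor. Split the family according to the ray spanned by $(A_B(w),A_{B'}(w))$, treating the zero vector as its own ray. There are at least two nonempty parts. Keep a smallest one, and record the points of $B$ and $B'$.

After at most $b$ rounds, a single model $w$ remains. Let $Z_w$ be the set of recorded points. If $z\notin Z_w$ and $w'\sim_zw$, then $w'$ lies in the same part as $w$ in every round. Thus $w'=w$.

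*Step 3: the decoder.* Apply Step 2 to $\mathcal W$, remove the resulting model, and repeat until no model is left. Let $L(w)$ consist of $Z_w$ and the points that $w$ certifies. Then $|L(w)|\le n(2b+1)$. If $w\ne w'$ and $w\sim_zw'$, whichever was removed first lists $z$. With Step 1, this gives

$$z\notin L(w),\quad K_z(w,w')>0,\quad w'\ne w\quad\Longrightarrow\quad z\in L(w').$$

Let $M'=\bar{\mathcal A}(M,z)$, which has law $A_{S\setminus z}$. It follows that

$$\mathbb P(z\notin L(M),\ M'\ne M)\le\beta(S,z).\tag{2}$$

Therefore $\mathrm{Inf}(S,z)\le\mathbb P(M\ne M')\le\mathbb P(z\in L(M))+\beta(S,z)$. Conversely, the event $\{w:z\in L(w)\}$ shows that $\mathrm{Inf}(S,z)\ge\mathbb P(z\in L(M))-\beta(S,z)$. This proves (a).

For (b), fix $w$ and delete the records of $S$ outside $L(w)$ one at a time, leaving $C$. By exactness,

$$A_C(w)\ge A_S(w)\prod_{z\in S,\,z\notin L(w)}K_z(w,w).$$

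Hence $(1-A_C(w)/A_S(w))_+\le\sum_{z\in S,\,z\notin L(w)}(1-K_z(w,w))$. Average over $w\sim A_S$ and use (2).

Finally, for an i.i.d. sample, $z_i$ is independent of $S\setminus z_i$. It lies in $L(\mathcal A(S\setminus z_i))$ with probability at most $n(2b+1)\kappa(D)$. □

*Proof of Theorem 3.2.* Let $\mu$ be the equal mixture of the laws of $S$ and $S\setminus z$. Put $t=\eta^2/(32b)$. Running the unlearner independently for each $x$, define

$$L(w)=\{x\in\mathcal X:\ d_\mu(w,\bar{\mathcal A}(w,x))>t\}.$$

The law of $S$ is at most $2\mu$. Lemma A.1 and Markov's inequality give

$$\mathbb P(z'\in L(M))\le6b\bar\delta/t^2=6144\,b^3\bar\delta/\eta^4 .$$

Now draw an independent partition from Lemma A.2 with parameter $\eta/4$, and let $M'=\bar{\mathcal A}(M,z)$. Fix $S$, $z$ and the partition. The triangle inequality and data processing give

$$\begin{aligned}\mathrm{Inf}(S,z)&\le e(S)+e(S\setminus z)+\mathrm{TV}\big(c(\mathcal A(S)),c(\mathcal A(S\setminus z))\big)\\&\le e(S)+e(S\setminus z)+\delta+\mathbb P(c(M)\ne c(M')).\end{aligned}$$

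On averaging, the first two terms contribute at most $\eta/2$. By Lemma A.2(i), the last term contributes at most

$$\mathbb P(d_\mu(M,M')>t)+16bt/\eta=\mathbb P(z\in L(M))+\eta/2 .\qquad\square$$

*Proof of Example 3.3.* (a) Fix disjoint sets $B_1,\dots,B_b$ of $n$ points each. The model has $b$ independent bits. Bit $j$ equals $1$ if $S=B_j$ and is uniform otherwise. A request in $B_j$ redraws bit $j$ uniformly, and other requests do nothing. This scheme is exact.

For $z\in B_j$, the law $A_{B_j\setminus z}$ is uniform, $\mathrm{Inf}(B_j,z)=1/2$, and $A_{B_j}$ is at most twice the uniform law. Theorem 3.1(a) then forces a uniform model to list $z$ with probability at least $1/6$. Sum over the $nb$ points.

(b) Store a uniformly random surjective linear map $H:\mathbb F_2^h\to\mathbb F_2^j$ and the multiset $H(S)$. A request $z$ removes one copy of $H(z)$, if present. An error requires $z\notin S$ to collide with a record, which has probability at most $n2^{-j}$.

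Given the model and $H(z_i)$, the record $z_i$ is uniform on its fiber. Its posterior given the model is therefore at most $2^jD$. The true positive rate is thus at most $2^j=n/\delta$ times the false positive rate. □

*Proof of Proposition 3.4.* Let $x_1$ be the point being tested, and draw $x_2,\dots,x_m$ from $D$. For $y\in\{\pm1\}^m$, let $U_y$ contain the points $x_j$ with $y_j=-1$. With $M$ and the points fixed, define

$$\psi(y)=\mathbb E\,g(\bar{\mathcal A}(M,U_y)),\qquad\sigma_j=2\,\mathbb E_y[y_j\psi(y)],$$

where $y$ is uniform. By Hoeffding's inequality, $O(\iota^{-2}\log m)$ calls estimate $\sigma_1$ within $\iota/8$, except with probability $1/m$. Accept if the estimate exceeds $3\iota/8$ in absolute value.

Parseval's identity gives $\sum_j\sigma_j^2\le4\operatorname{Var}\psi\le1$. If $x_1$ is fresh, the points are exchangeable given $M$, so $\mathbb E\sigma_1^2\le1/m$. The acceptance probability is at most $\mathbb P(|\sigma_1|>\iota/4)+1/m\le17/(m\iota^2)$.

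Suppose that $x_1=z\in S$. The other points avoid $S$, except with probability $mn\kappa(D)$. Hence

$$\big|\mathbb E\sigma_1-(F(S)-F(S\setminus z))\big|\le2\delta+2mn\kappa(D)\le\iota/4 .$$

If $|F(S)-F(S\setminus z)|\ge\iota$, then $\mathbb E|\sigma_1|\ge3\iota/4$. Since $|\sigma_1|\le1$, we have $\mathbb P(|\sigma_1|>\iota/2)\ge\iota/4$. The test accepts with probability at least $(1-1/m)\iota/4\ge\iota/8$. □

## C. Deferred Proofs from Section 4

*Proof of Theorem 4.2.* Draw $\theta$ uniformly and, independently, $S=(z_1,\dots,z_n)\sim D^n$. Given these, draw independent bits $Y_t$ with

$$\mathbb P(Y_t=1)=(1+f_\theta(z_t))/2 .$$

Let $S_t$ contain the $z_i$ for which $i>t$ or $Y_i=1$. Then $S_0=S$. Given $\theta$ and its size, $S_n$ is an i.i.d. sample from $D_\theta$. Its size is $\mathrm{Bin}(n,1/2)$, so

$$\mathbb P(\mathcal A(S_n)\in G_\theta)\ge0.9-e^{-n/8}.\tag{3}$$

Let $\mu$ be the uniform mixture of the $2n+1\le3n$ laws of $S_0,\dots,S_n$ and of $S_{t-1}\setminus z_t$ for $1\le t\le n$. Draw an independent partition from Lemma A.2 with $\eta=10^{-3}n^{-2}$.

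*The simulator.* It sees $z_1,\dots,z_n$ and the partition, and sets $c_0=c(\mathcal A(S))$. At step $t$, it resamples $w_{t-1}$ from $c_{t-1}$ and computes $w'_t=\bar{\mathcal A}(w_{t-1},z_t)$.

- If $c(w'_t)=c_{t-1}$, it sets $c_t=c_{t-1}$ without reading $Y_t$.
- Otherwise, it reads $Y_t$. It sets $c_t=c_{t-1}$ if $Y_t=1$, and $c_t=c(w'_t)$ if $Y_t=0$.

It outputs a model $w_n$ resampled from $c_n$. Let $N$ be the number of bits read.

*The simulator solves the task.* Condition on $\theta$, all $z_t$, all $Y_t$, and the partition. Whether or not $Y_t$ is read, $c_t$ equals $c_{t-1}$ if $Y_t=1$ and $c(w'_t)$ if $Y_t=0$.

Put $a_t=\mathrm{TV}(c_t,c(\mathcal A(S_t)))$. Then $a_0=0$, and the law of $w_t$ is within $a_t+e(S_t)$ of $A_{S_t}$. The unlearning guarantee gives $a_{t+1}\le a_t+e(S_t)+\delta$. Consequently, for every $t$,

$$\mathrm{TV}(w_t,\mathcal A(S_t))\le\Delta:=\sum_{s=0}^ne(S_s)+n\delta .\tag{4}$$

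Lemma A.2(ii) gives $\mathbb E\Delta\le3n\eta+n\delta$. By (3), the output lies in $G_\theta$ with probability at least $3/4$.

*It must read many bits.* Let $P_\theta$ be the law of the simulator's entire view. Let $Q$ be its law when each bit read is a fair coin, which does not depend on $\theta$. Since $\mathrm{KL}(\mathrm{Ber}(\frac{1+f}2)\|\mathrm{Ber}(\frac12))\le f^2$, Lemma A.3 and the chain rule give

$$v/6\le\mathbb E_\theta\mathrm{KL}(P_\theta\|Q)\le\rho^2\,\mathbb EN.\tag{5}$$

*Influence bounds the number read.* For a fixed partition, define

$$\phi(w,z)=\mathbb P\big(c(\bar{\mathcal A}(w,z))\ne c(w)\big)\in[0,1].$$

Under the same conditioning as in (4), the probability of reading $Y_t$ is

$$\mathbb E\,\phi(w_{t-1},z_t)\le\Delta+\mathrm{Inf}(S_{t-1},z_t)+\mathbb E\,\phi\big(\mathcal A(S_{t-1}\setminus z_t),z_t\big).\tag{6}$$

Apply the deletions made before step $t$ to both $A_S$ and $A_{S\setminus z_t}$. Data processing gives

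$$\mathrm{Inf}(S_{t-1},z_t)\le\mathrm{Inf}(S,z_t)+2n\delta .$$

Now remove the conditioning. The point $z_t$ has law $D$ and is independent of $S_{t-1}\setminus z_t$. The laws of these $n$ datasets sum to at most $3n\mu$. By Lemmas A.1 and A.2(i), the last terms in (6) sum in expectation to at most $3n\cdot(4b/\eta)\sqrt{3b\bar\delta}$. Thus

$$\mathbb EN\le\mathbb E\sum_{z\in S}\mathrm{Inf}(S,z)+3n^2\eta+3n^2\delta+\frac{12nb\sqrt{3b\bar\delta}}\eta .$$

The last three terms total at most $0.003+3c_0+12000\sqrt{3c_0}$, which is below $0.01$ for small $c_0$. Combining this with (5) and $v/\rho^2\ge\log2$ gives total influence at least $v/(7\rho^2)$.

*The decoders.* Apply Theorem 3.2 to a uniformly chosen record of $S$, with slack $1/(200n)$. The expected number of listed records is at least

$$\frac v{7\rho^2}-\frac1{200}-n\delta\ge\frac v{8\rho^2},$$

and the false positive rate is $O(b^3n^4\bar\delta)$. If $\delta=0$, Theorem 3.1(a) instead loses at most $n^2(2b+1)\kappa(D)\le3c_0$, which gives the same count. Its false positive rate is at most $(2b+1)\bar\delta$. □

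*Proof of Theorem 4.3.* If $m\ge n$, set $\pi=1$ and $r=2\lfloor m/n\rfloor$. Otherwise, set $\pi=m/(2n)$ and $r=2$. In both cases,

$$\pi\log r\ge\tfrac13\log(1+m/n).\tag{7}$$

*The request.* Draw $\theta$ uniformly. Independently for each $i\in[n]$, draw a type $\tau_i$ according to $D$, then $r$ independent points $x_{i1},\dots,x_{ir}$ from $D(\cdot\mid\tau_i)$, and a uniform index $J_i\in[r]$. Set $z_i=x_{iJ_i}$ and call the other points decoys. Then $S\sim D^n$. Write $X$ for the whole array, and put

$$a_i=\frac{2-\pi}\pi f_\theta(z_i).$$

This number depends only on $\theta$ and $\tau_i$. The assumption on $m$ gives $|a_i|\le\min\{1,2\rho/\pi\}$.

Independently for each $i$, set $Y_i=\bot$ with probability $1-\pi$. Otherwise, draw $Y_i$ from the vectors $y\in\{\pm1\}^r$ with $\sum_jy_j=0$, with density $1+a_iy_{J_i}$ relative to the uniform law. Let $U$ contain the points $x_{ij}$ with $Y_{ij}=-1$.

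The record $z_i$ is left unrequested with probability

$$1-\pi(1-a_i)/2=(1-\pi/2)(1+f_\theta(z_i)).$$

Given their number, the unrequested records are therefore i.i.d. from $D_\theta$. There are three exceptional events:

- Fewer than $n/4$ records remain, with probability at most $e^{-n/8}$.
- The request has more than $m$ points, with probability at most $e^{-m/6}$ by the Chernoff bound. In this case we return a fixed output.
- A decoy equals a training record, with probability at most $n^2(r-1)/(200n(m+n))\le0.01$.

Outside the last event, $S\setminus U$ consists exactly of the unrequested records. Hence $\bar{\mathcal A}(M,U)\in G_\theta$ with probability at least $0.9-0.05-0.01-e^{-n/8}-e^{-m/6}>3/4$.

Because $J_i$ is uniform and the sign vectors are balanced, the law $u$ of $Y_i$ given $(\theta,X)$ depends on neither. Let $P_\theta$ be the law of $(X,M,Y)$. Let $Q$ give $(X,M)$ its true law and draw $Y\sim u^{\otimes n}$ independently. Lemma A.3 yields

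$$v/6\le\mathbb E_\theta\mathrm{KL}(P_\theta\|Q)=I(M;Y\mid X,\theta).\tag{8}$$

*One group.* Fix $X$ and $\theta$. If $J_i$ has law $\nu$, let $u_\nu$ be the resulting law of $Y_i$. Uniform balanced signs have pairwise correlation $-1/(r-1)$. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(u_\nu\|u)\le\pi a_i^2\,\mathbb E_y\Big(\sum_j\nu_jy_j\Big)^2=\pi a_i^2\frac r{r-1}\sum_j(\nu_j-1/r)^2 .$$

Let $\psi(t)=t\log t-t+1$. The ratio

$$\frac{\psi(t)}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds$$

decreases in $t$. Also, $\psi(r)=\int_1^r\log t\,dt\ge\frac12(r-1)\log r$ by concavity. Since $r\nu_j\le r$,

$$\mathrm{KL}(\nu\|\mathrm{Unif})=\frac1r\sum_j\psi(r\nu_j)\ge\frac{r\psi(r)}{(r-1)^2}\sum_j(\nu_j-1/r)^2\ge\frac{\log r}2\cdot\frac r{r-1}\sum_j(\nu_j-1/r)^2 .$$

Therefore

$$\mathrm{KL}(u_\nu\|u)\le\lambda\,\mathrm{KL}(\nu\|\mathrm{Unif}),\qquad\lambda:=\frac{8\rho^2}{\pi\log r}.\tag{9}$$

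*All groups.* With $X$ and $\theta$ still fixed, the pairs $(J_i,Y_i)$ are independent and $M\to J\to Y$ is a Markov chain. Apply (9) to the posterior of $J_i$ given $(M,J_{<i})$ to obtain

$$I(M;Y)=\sum_iI(M,Y_{<i};Y_i)\le\sum_iI(M,J_{<i};Y_i)\le\lambda\sum_iI(M,J_{<i};J_i)=\lambda I(M;J).$$

The triple $(X,J,M)$ is independent of $\theta$, and $M$ depends on $(X,J)$ only through $S$. Hence

$$I(M;J\mid X,\theta)\le I(M;J,X\mid\tau_1,\dots,\tau_n)=I(M;S\mid\tau_1,\dots,\tau_n)\le I(M;S).$$

By (8), the conditional information is at least $v\pi\log r/(48\rho^2)$. Now use (7). □

## D. Proofs for the Examples in Section 4

By symmetry and Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a $\min\{1/2,e^{-k/8}\}$ fraction of $\{\pm1\}^k$. So we may take $v=\max\{\log2,k/8\}$ whenever an acceptable output determines $\theta\in\{\pm1\}^k$ up to $k/4$ coordinates.

**Mean estimation: the task.** Let $k$ be the largest odd integer at most $d/2$. For $\theta\in\{\pm1\}^k$, set

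$$f_\theta(x)=3\gamma\,\mathrm{sign}\Big(\sum_{j\le k}\theta_jx_j\Big).$$

The type consists of the first $k$ coordinates, leaving at least $d/2$ uniform bits. Khintchine's inequality gives $\mathbb E|\sum_{j\le k}x_j|\ge\sqrt{k/2}$. Thus, for $j\le k$, coordinate $j$ of the mean of $D_\theta$ has sign $\theta_j$ and magnitude at least $3\gamma/\sqrt{2k}$. An estimate with error at most $\gamma$ gets at most $2k/9$ of these signs wrong.

**Mean estimation: the matching scheme.** We use threshold sampling (Duffield et al., 2005). For a large constant $C$, assume $n\ge Cd/\gamma^2$, and let $R$ be the largest power of two at most $n\gamma^2/(Cd)$. Store a pairwise independent uniform hash $H:\mathcal X\to[R]$. Store each record $z$, with its multiplicity $s_z$, if $H(z)\le s_z$.

On request $z$, decrement its multiplicity if it is stored, and drop it if the multiplicity falls below $H(z)$. This is exact for every request. The expected number of distinct stored records is at most $n/R=O(d/\gamma^2)$.

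Give each stored record weight $\omega_z=\max\{s_z,R\}$, give all others weight zero, and return the weighted mean. The weights are pairwise independent, with mean $s_z$ and variance at most $Rs_z$. If $S$ has size $k\ge n/4$ and mean $\bar z$, then

$$\operatorname{Var}\sum_z\omega_z\le Rk,\qquad\mathbb E\Big\|\sum_z\omega_z(z-\bar z)\Big\|^2\le Rkd .$$

The empirical mean has mean squared error at most $d/k$. For large $C$, Chebyshev's and Markov's inequalities give total error at most $\gamma$ with probability $0.9$.

**Classification.** Let $D$ choose a uniform $j\in[d]$, a uniform point $x$ of set $j$, and a uniform label $y\in\{\pm1\}$. The type is $(j,y)$. For $\theta\in\{\pm1\}^d$, put $f_\theta(x,y)=8\gamma\theta_jy$.

The Bayes classifier labels set $j$ by $\theta_j$ and is realized by the class. The excess risk of any classifier is $8\gamma$ times its probability of disagreeing with the Bayes classifier. Excess risk at most $\gamma$ thus means disagreement at most $1/8$. Its majority prediction is then wrong on at most $d/4$ sets.

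**A scalar mean.** Let the type be the first bit, and put $f_\pm(z)=\pm3\gamma(2\tau(z)-1)$. The two means differ by $3\gamma$, so this is a $(3\gamma,\log2)$-task. Theorem 4.3 gives the lower bound.

For the upper bound, set $s=\gamma n/100$, $p=400n/s^2$ and $\lambda=pn/m$. Store the numbers $n_0,n_1$ of records of each type. For every $z\in\mathcal X$ and $j\in[m]$, also store an independent variable

$$N_{z,j}\sim\mathrm{Poisson}\big(\lambda+p\,\mathbb I\{S\text{ contains at least }j\text{ copies of }z\}\big).$$

For the $j$-th requested copy of $z$, subtract $(N_{z,j}-\lambda)/p$ from the count of its type. Then add independent Laplace noise of scale $s$ to both counts, including on the empty request. Return the resulting proportion of type $1$, clipped to $[0,1]$.

Before the noise is added, the two counts are unbiased for those of $S\setminus U$. Their errors satisfy

$$\mathbb E(e_0^2+e_1^2)\le(m\lambda+np)/p^2=2n/p .$$

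Shifting a Laplace law by $t$ changes it by at most $|t|/(2s)$ in total variation. The unlearning error is therefore at most $\mathbb E(|e_0|+|e_1|)/(2s)\le\sqrt{n/p}/s=1/20$.

On the empty request, both noise variables have magnitude at most $4s$, except with probability $2e^{-4}$. On at least $n/4$ records, they then change the proportion by at most $4s/(n/4-8s)\le\gamma/4$. For $n\gtrsim\gamma^{-2}$, the sampling error is at most $\gamma/2$ with probability $0.95$. Thus the scheme is accurate.

At most $n$ of the Poisson variables have mean $\lambda+p$. Comparing their joint law with the law in which every mean is $\lambda$ gives

$$\begin{aligned}I(M;S)&\le2\log(n+1)+n\big[(\lambda+p)\log(1+p/\lambda)-p\big]\\&\le2\log(n+1)+np\log(1+m/n),\end{aligned}$$

where $np=O(\gamma^{-2})$.

If $m\le\gamma n/1000$, store only $n_0$ and $n_1$, ignore the request, and add the same noise. The unlearning error is at most $m/(2s)\le1/20$, and $I(M;S)\le2\log(n+1)$. □
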